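\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xhat}{\widehat{\mathbf{x}}}
\newcommand{\xstar}{\mathbf{x}^\star_\sigma}
\newcommand{\That}{\widehat{T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Generalization Bound\\ for Localized Image Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

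\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the generalization bound of Eboli,
Nowak-Vila, Sun, Bach, Ponce and Rudi for patch-based image restoration. We
write the error of the learned energy as one product of two operators, and
control both factors with the law of total variance. No surrogate learning
problem and no earlier learning rate is needed. The resulting constant involves
the correlation between the residuals of different patches, which the original
analysis leaves out. Finally, we show that without control of this correlation,
no estimator satisfies the bound uniformly in the image size.
\end{abstract}

\section{Introduction}

Patch-based restoration methods are often trained on a handful of images, in
the hope that the many patches of each image supply enough examples. The task
is to recover a clean image $x$ from
\[
  y=Bx+\varepsilon,
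\]
where $B$ is a known linear operator and $\varepsilon$ is noise of level
$\sigma$. Eboli \emph{et al.}~\cite{eboli} do so by minimizing an energy
learned from $m$ pairs of patches, drawn from $n$ images with $|P|$ patches
each. Their main result \cite[Thm.~3.1]{eboli} bounds the excess risk by
\[
  C\,c_{B,\sigma}^{1/2}\Big(\frac1m+\frac{1+q}{n|P|}\Big)^{1/4}.
\]
Here $c_{B,\sigma}$ measures the ambiguity left by the formation model, $q$
measures the correlation between degraded patches, and $C$ does not depend on
$n,m,P,B,\sigma$.

Their proof embeds the loss in a Hilbert space using \cite{general}, sets up a
vector-valued surrogate regression problem, and checks its regularity through
tensor products of Sobolev spaces. The statistical work is then delegated to
\cite[Thm.~4]{localized}, which in turn rests on an analytic decomposition of
the error and on estimates developed in Appendices~E--G of that paper. We know
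of no other proof.

In this work, we replace the whole chain, including the delegated part, by
three lemmas of a few lines each. Our contributions are:
\begin{itemize}
\item A direct proof of the bound for any given data distribution, with the
  same hypotheses, estimator, regularization parameter and rate
  (Theorem~\ref{th:main}). Beyond basic facts on Hilbert spaces and
  integration, it uses only the Sobolev embedding theorem.
\item An explicit constant. When $m\le n|P|$, it is also uniform in the image
  size, provided a residual correlation $\kappa$ is $O(1+q)$.
\item An example showing that some such proviso is necessary
  (Proposition~\ref{pr:example}). The constant in \cite[Thm.~A.5]{eboli}
  would give uniformity in the image size unconditionally. We do not prove
  that stronger statement, because it is false.
\end{itemize}

\noindent\textbf{Related work.} The ideas we use come from three lines of
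research.

\emph{Structured prediction by least squares} estimates a conditional risk by a
weighted sum of losses \cite{consistent,general}. Patches and the quantity $q$
enter in \cite{localized}, and the diameter of the constraint set in
\cite{eboli}. Lemma~\ref{lm:comparison} is a short form of the comparison
inequalities of these papers. Our operator $G$ is their conditional mean
embedding (see also \cite{song}), written as an explicit integral.

\emph{Analyses of ridge regression} supply the algebra. Comparing the empirical
and true covariance operators in norm is a classical device \cite{devito}.
Lemma~\ref{lm:error} is the operator version of a familiar identity, which also
opens the elementary analysis of Mourtada and Rosasco
\cite[proof of Lemma~1]{mourtada}. They go on to exchange the test point with
the training points, which is not possible when training patches share images.
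We observe that two variances and the Cauchy--Schwarz inequality are enough to
finish, dependence included.

\emph{Learning from grouped data} is known to be limited by effects shared
within a group, as in the estimation of a mean from sampled curves \cite{cai}.
Our example uses this phenomenon, together with Le Cam's two-point method
\cite{tsybakov}. A residual correlation similar to $\kappa$ appears in the
kernel regression bounds of \cite{zhang}, and lower bounds for spatially
dependent images are given in \cite{young}.

\section{Framework}\label{sec:framework}

We recall the setting of \cite{eboli}. Clean images lie in $\X=[-1,1]^N$,
degraded images lie in a Euclidean space $\Y$, and the pair $(x,y)$ has law
$\rho$.

\subsection{Patches and locality}

Each index $p\in P$ selects a square window of $x$ and a square window of $y$.
This gives patches $x_p\in[\X]=[-1,1]^D$, with $D=d^2$, and
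$y_p\in[\Y]=\mathbb{R}^{d'\times d'}$. The windows of $x$ are distinct and
cover the image; they may overlap. We write $t$ for a generic clean patch and
$u$ for a generic degraded one. Given a measurable loss $\ell$ on pairs of
clean patches, a map $\mathbf{x}:\Y\to\X$ has risk
\[
  \risk(\mathbf{x})=\E_y\,\Omega(\mathbf{x}(y)\,|\,y),\qquad\text{where}\quad
  \Omega(z\,|\,y)=\frac1{|P|}\sum_{p\in P}\E[\ell(z_p,x_p)\,|\,y].
\]

\noindent\textbf{Between-locality assumption.} The law of $x_p$ given $y$ is
$\pi(\cdot\,|\,y_p)$, for one conditional law $\pi$ common to all $p$.

\subsection{Construction of the estimator}

Take $n$ independent pairs of images with law $\rho$. From their $n|P|$ pairs of
patches, draw $(t_1,u_1),\dots,(t_m,u_m)$ uniformly, with or without
replacement. Let $k$ be a bounded continuous positive definite kernel on
$[\Y]$, with reproducing kernel Hilbert space $\cG$, and put $k_u=k(u,\cdot)$
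and $r^2=\sup_u k(u,u)$. For $\lambda>0$, the ridge weights
$\alpha(u)\in\mathbb{R}^m$ are the unique solution of
\begin{equation}\label{eq:alpha}
  \sum_{j=1}^m k(u_i,u_j)\,\alpha_j(u)+m\lambda\,\alpha_i(u)=k(u,u_i),
  \qquad i=1,\dots,m.
\end{equation}
They define the learned energy
\[
  \widehat\Omega(z\,|\,y)=\frac1{|P|}\sum_{p\in P}\sum_{i=1}^m
  \alpha_i(y_p)\,\ell(z_p,t_i).
\]
As in \cite[Sec.~3]{eboli}, the formation model enters through the compact set
$\cC_{B,\sigma}(y)=\{z\in\X:\|y-Bz\|_2\le\sigma\}$, understood to be almost
surely nonempty. The estimator and its target are any measurable choices
\[
  \xhat(y)\in\argmin_{z\in\cC_{B,\sigma}(y)}\widehat\Omega(z\,|\,y),\qquad
  \xstar(y)\in\argmin_{z\in\cC_{B,\sigma}(y)}\Omega(z\,|\,y).
\]

\section{Statistical Guarantees}\label{sec:guarantees}

With $y'$ an independent copy of $y$, the two quantities in the bound are
\[
  c_{B,\sigma}=\frac{\E\diam\cC_{B,\sigma}(y)}{\diam\X}\le1,\qquad
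  q=\frac1{|P|r^2}\sum_{p,p'\in P}
  \E\big[k(y_p,y_{p'})^2-k(y_p,y'_{p'})^2\big].
\]
The smoothness assumptions are those of \cite{eboli}. We write $W_2^s$ for the
Sobolev space of order $s$, and use continuous representatives whenever they
exist.

\medskip\noindent\textbf{Assumption on the loss.} For some $s\ge(D+1)/2$ and
$M>0$, every function $\ell_t=\ell(\cdot,t)$ belongs to $\cH=W_2^s([\X])$ and
satisfies $\|\ell_t\|_\cH\le M$.

\medskip\noindent\textbf{Assumption on the target distribution.} For some
integer $\mu$ with $W_2^\mu([\Y])\subseteq\cG$, the conditional law $\pi$ has a
density $\pi(t\,|\,u)$ in $W_2^\mu([\X]\times[\Y])$.\footnote{As usual,
$\pi(\cdot\,|\,u)$ need only be a probability density for almost every $u$
under the laws of the $y_p$. A function normalized at every $u\in[\Y]$ could
not be square-integrable.}

\medskip
These assumptions give two finite constants. First, the Sobolev embedding
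theorem \cite{adams,triebel} says that $W_2^s([-1,1]^D)$ embeds continuously in
the H\"older space $C^{0,1/2}$ when $s\ge(D+1)/2$. So there is $A=A(D,s)$ such
that
\begin{equation}\label{eq:holder}
  |f(t)-f(t')|\le A\,\|f\|_\cH\,\|t-t'\|_2^{1/2}\qquad\text{for all }f\in\cH.
\end{equation}
Second, the inclusion $\iota:W_2^\mu([\Y])\to\cG$ is bounded by the closed graph
theorem. Cauchy--Schwarz and Fubini then give
\begin{equation}\label{eq:S}
  S:=\int_{[\X]}\|\pi(t\,|\,\cdot)\|_\cG\,dt
  \le 2^{D/2}\,\|\iota\|_\op\,\|\pi\|_{W_2^\mu}<\infty.
\end{equation}
To make the constant explicit, we also define the residuals
$\xi_p=\ell_{x_p}-\E[\ell_{x_p}\,|\,y]\in\cH$ and
\[
  \kappa=\frac1{|P|r^2M^2}\sum_{p,p'\in P}
  \E\big[k(y_p,y_{p'})\langle\xi_p,\xi_{p'}\rangle_\cH\big],\qquad
  C_0=AM\sqrt{2Dr(2+r)}.
\]
Since $\E\|\xi_p\|_\cH^2\le M^2$, each term of the sum is at most $r^2M^2$, so
$\kappa\le|P|$. Both $q$ and $\kappa$ are nonnegative, being multiples of
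variances (Appendix~\ref{app:bound}).

\begin{theorem}[Generalization bound]\label{th:main}
Under the three assumptions above, let
$\lambda=r\big(\frac1m+\frac q{n|P|}\big)^{1/2}$. Then
\begin{equation}\label{eq:main}
  0\le\E\,\risk(\xhat)-\risk(\xstar)\le
  C\,c_{B,\sigma}^{1/2}\Big(\frac1m+\frac{1+q}{n|P|}\Big)^{1/4},
\end{equation}
where $C$ depends only on $\rho$, $\ell$ and $k$, and not on $n,m,P,B,\sigma$.
In the subsampling regime $m\le n|P|$, the bound also holds with
\begin{equation}\label{eq:constant}
  C=C_0\Big(1+S^2+\frac\kappa{1+q}\Big)^{1/2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:analysis}.

\medskip\noindent\textbf{Effect of residual correlation.} A given $\rho$ fixes
the image size, so it is \eqref{eq:constant} that tells us what happens as
images grow. There, $C_0$ and $S$ depend only on the patch-level data
$\ell,k,\pi$. The term $(p,p')$ of $\kappa$ vanishes when $x_p$ and $x_{p'}$ are
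independent given $y$. If this holds for all disjoint windows, then
$\kappa\le(2d-1)^2$, and $C$ is bounded uniformly in the image size. When
$\kappa$ is large, it is better to regularize more. With
$\lambda=r\big(\frac1m+\frac{q+\kappa}{n|P|}\big)^{1/2}$,
inequality~\eqref{eq:general} below gives, for all $m$ and $n$,
\[
  \E\,\risk(\xhat)-\risk(\xstar)\le C_0(1+S^2)^{1/2}\,c_{B,\sigma}^{1/2}
  \Big(\frac1m+\frac{q+\kappa}{n|P|}\Big)^{1/4}.
\]

\noindent\textbf{Effect of the image size.} The quantity $q$ sees only the
degraded image, and between-locality constrains only one clean patch at a time.
Neither rules out a hidden variable shared by all the clean patches.

\begin{proposition}[No patch-level constant]\label{pr:example}
Let $d'=d$, let $\ell$ be the squared Euclidean loss and let $k$ be the
Laplacian kernel. Let $P$ consist of all $d\times d$ windows, $B=I$ and
$\sigma=\sqrt N$. For every image size there are two laws $\rho_\pm$ that
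satisfy the three assumptions, have $q\le4D$, and have densities $\pi_\pm$
independent of the image size, such that every estimator trained on $n$ images
has expected excess risk at least $2^{-n}D/36$ under one of them.
\end{proposition}

The proof is in Appendix~\ref{app:example}. For $n=1$ and $m=|P|$, the
right-hand side of \eqref{eq:main} is $O(C|P|^{-1/4})$, while the excess risk is
at least $D/72$. Hence $C$ cannot be a function of $\ell,k,\pi$ alone, as it is
in \cite[Thm.~A.5]{eboli}. With $d=1$, the example applies equally to
\cite[Thm.~4]{localized} if between-locality is taken as formally stated. That
paper also describes the assumption informally by a graphical model in which
the output parts are conditionally independent. Under this stronger assumption
$\kappa\le1$, and there is no conflict.

\section{Conclusion}

The generalization bound for localized image restoration follows from an exact
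formula for the error, a H\"older estimate, and a variance computation applied
twice. One application produces the correlation $q$ of the degraded patches.
The other produces the correlation $\kappa$ of the residuals. When both are
bounded, the patches of a few large images give the rate that the same analysis
gives for independent examples. A bound on $q$ alone does not suffice.

\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:analysis} proves Theorem~\ref{th:main}.
Appendix~\ref{app:example} proves Proposition~\ref{pr:example} and is not needed
for the theorem.

\section{Theoretical Analysis of the Estimator}\label{app:analysis}

\textbf{Notation.} We write $f\otimes g$ for the operator
$h\mapsto\langle g,h\rangle f$, so that the Hilbert--Schmidt inner product is
$\langle f\otimes g,f'\otimes g'\rangle_\HS=\langle f,f'\rangle\langle
g,g'\rangle$. For a random element $V$ of a Hilbert space,
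$\Var V=\E\|V-\E V\|^2$. Both $\cH$ and $\cG$ are separable reproducing kernel
Hilbert spaces, so a map into either is measurable as soon as its point
evaluations are.

\subsection{Derivation of the Error}

Define an operator from $\cG$ to $\cH$ by
\[
  G=\int_{[\X]}\ell_t\otimes\pi(t\,|\,\cdot)\,dt.
\]
By \eqref{eq:S}, the integral converges and $\|G\|_\HS\le MS$. The reproducing
property gives $Gk_u=\int\ell_t\,\pi(t\,|\,u)\,dt$, so between-locality yields
\begin{equation}\label{eq:G}
  \E[\ell_{x_p}\,|\,y]=Gk_{y_p}.
\end{equation}
The error of the learned energy is therefore
\begin{equation}\label{eq:e}
  \widehat\Omega(z\,|\,y)-\Omega(z\,|\,y)=\frac1{|P|}\sum_{p}e_{y_p}(z_p),
  \qquad\text{where}\quad e_u=\sum_i\alpha_i(u)\,\ell_{t_i}-Gk_u\in\cH.
\end{equation}
Put
\begin{align*}
  T&=\frac1{|P|}\sum_p\E[k_{y_p}\otimes k_{y_p}], &
  \That&=\frac1m\sum_i k_{u_i}\otimes k_{u_i},\\
  R&=(\That+\lambda I)^{-1}, &
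  Z&=\frac1m\sum_i(\ell_{t_i}-Gk_{u_i})\otimes k_{u_i}-\lambda G.
\end{align*}

\begin{lemma}[Error formula]\label{lm:error}
For every $u\in[\Y]$, we have $e_u=ZRk_u$.
\end{lemma}

\begin{proof}
Let $h=Rk_u$, so that $k_u=\frac1m\sum_jh(u_j)k_{u_j}+\lambda h$. Evaluating
this identity at each $u_i$ shows that the numbers $h(u_i)/m$ solve
\eqref{eq:alpha}, so they equal $\alpha_i(u)$. Substituting for $k_u$ and
$\alpha_i(u)$ in \eqref{eq:e} gives
\[
  e_u=\frac1m\sum_ih(u_i)\,(\ell_{t_i}-Gk_{u_i})-\lambda Gh=Zh.\qedhere
\]
\end{proof}

\subsection{Comparison Inequality}

\begin{lemma}[Comparison inequality]\label{lm:comparison}
For every training set,
\[
  0\le\risk(\xhat)-\risk(\xstar)\le
  A\,(2Dc_{B,\sigma})^{1/2}\,\|Z\|_\HS\,\|RTR\|_\op^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $a=\xhat(y)$ and $b=\xstar(y)$. They minimize $\widehat\Omega$ and $\Omega$
over the same set, so \eqref{eq:e} and \eqref{eq:holder} give
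\[
  0\le\Omega(a\,|\,y)-\Omega(b\,|\,y)
  \le\frac1{|P|}\sum_p\big(e_{y_p}(b_p)-e_{y_p}(a_p)\big)
  \le\frac A{|P|}\sum_p\|e_{y_p}\|_\cH\,\|a_p-b_p\|_2^{1/2}.
\]
Average over $y$ and apply Cauchy--Schwarz in the pair $(y,p)$. For the first
factor, Lemma~\ref{lm:error} gives
\[
  \frac1{|P|}\sum_p\E_y\|e_{y_p}\|_\cH^2=\tr(ZRTRZ^*)
  \le\|Z\|_\HS^2\,\|RTR\|_\op.
\]
For the second, each pixel lies in at most $D$ windows, and $N\le D|P|$ because
the windows cover the image. Since $\diam\X=2\sqrt N$,
\[
  \frac1{|P|}\sum_p\|a_p-b_p\|_2\le\sqrt{\frac D{|P|}}\,\|a-b\|_2
  \le\frac D{\sqrt N}\,\|a-b\|_2
  \le2D\,\frac{\diam\cC_{B,\sigma}(y)}{\diam\X}.
\]
The right-hand side has expectation $2Dc_{B,\sigma}$.
\end{proof}

\subsection{Generalization Bound}\label{app:bound}

\begin{lemma}[Variance of a patch average]\label{lm:variance}
Let $\zeta$ be a measurable map from $[\X]\times[\Y]$ to a separable Hilbert
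space, with $\E\|\zeta(x_p,y_p)\|^2\le\beta^2$ for all $p$. Put
$\bar\zeta=\frac1{|P|}\sum_p\zeta(x_p,y_p)$ and
$\widehat\zeta=\frac1m\sum_i\zeta(t_i,u_i)$. Then
\[
  \E\,\widehat\zeta=\E\,\bar\zeta\qquad\text{and}\qquad
  \Var\widehat\zeta\le\frac{\beta^2}m+\frac{\Var\bar\zeta}n.
\]
\end{lemma}

\begin{proof}
Condition on the $n$ pairs of images. The conditional mean of $\widehat\zeta$ is
an average of $n$ independent copies of $\bar\zeta$. Let $v$ be the conditional
variance of one draw, so that $\E v\le\beta^2$. Two distinct draws have
conditional covariance $0$ with replacement, and $-v/(n|P|-1)\le0$ without. So
the conditional variance of $\widehat\zeta$ is at most $v/m$, and the law of
total variance concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\lambda=r\sqrt\delta$, where for now $\delta$ is any number with
$\delta\ge\frac1m+\frac q{n|P|}$. We apply Lemma~\ref{lm:variance} once for each
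random factor in Lemma~\ref{lm:comparison}.

First take $\zeta(t,u)=k_u\otimes k_u$ and $\beta=r^2$. Then $\E\,\bar\zeta=T$,
and expanding the square gives $\Var\bar\zeta=r^2q/|P|$. So
$\Delta=\|T-\That\|_\HS$ satisfies
\begin{equation}\label{eq:Delta}
  \E\,\Delta^2\le\frac{r^4}m+\frac{r^2q}{n|P|}\le(1+r)^2\lambda^2.
\end{equation}
Write $T=\That+(T-\That)$, and use $\|R\|_\op\le1/\lambda$ and
$\|\That R\|_\op\le1$. This gives $\|TR\|_\op\le1+\Delta/\lambda$, and hence
\begin{equation}\label{eq:RTR}
  \E\|RTR\|_\op\le\frac{2+r}\lambda.
\end{equation}

Next take $\zeta(t,u)=(\ell_t-Gk_u)\otimes k_u$. By \eqref{eq:G},
$\zeta(x_p,y_p)=\xi_p\otimes k_{y_p}$ has mean zero, we may take $\beta=rM$, and
$\Var\bar\zeta=r^2M^2\kappa/|P|$. Since $Z=\widehat\zeta-\lambda G$,
\begin{equation}\label{eq:Z}
  \E\|Z\|_\HS^2=\Var\widehat\zeta+\lambda^2\|G\|_\HS^2
  \le r^2M^2\Big((1+S^2)\,\delta+\frac\kappa{n|P|}\Big).
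\end{equation}

Take expectations in Lemma~\ref{lm:comparison} and apply Cauchy--Schwarz with
\eqref{eq:RTR} and \eqref{eq:Z}:
\begin{equation}\label{eq:general}
  \E\,\risk(\xhat)-\risk(\xstar)\le
  C_0\Big(1+S^2+\frac\kappa{n|P|\delta}\Big)^{1/2}
  c_{B,\sigma}^{1/2}\,\delta^{1/4}.
\end{equation}
Now set $\delta=\frac1m+\frac q{n|P|}$. If $m\le n|P|$, then $n|P|\delta\ge1+q$,
which proves \eqref{eq:main} with the constant \eqref{eq:constant}.

Sampling with replacement also allows $m>n|P|$. If $q>0$, use $n|P|\delta\ge q$
in \eqref{eq:general}. If $q=0$, then $T=\frac1{|P|}\sum_pk_{y_p}\otimes
k_{y_p}$ almost surely. So $T$ has finite rank, and $\tau T\preceq T^2$ for some
$\tau>0$ depending only on $\rho,k,P$. By \eqref{eq:Delta}, we can then replace
\eqref{eq:RTR} by
\[
  \E\|RTR\|_\op\le\tau^{-1}\,\E\|TR\|_\op^2\le\tau^{-1}(2+r)^2.
\]
Together with \eqref{eq:Z}, this bounds the expected excess risk by a constant
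times $c_{B,\sigma}^{1/2}\eta^{1/2}$, where $\eta=\frac1m+\frac1{n|P|}$. Since
$\eta\le2$, we have $\eta^{1/2}\le(2\eta)^{1/4}$, and \eqref{eq:main} follows.

None of these constants depends on $n,m,B,\sigma$. For a given $\rho$, only
finitely many families of windows $P$ satisfy the assumptions, and the largest
of their constants serves for all of them.
\end{proof}

\section{Lower Bound}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{pr:example}]
Fix an even $C^\infty$ probability density $f$ supported in
$[-\frac13,\frac13]$. Let $y$ have i.i.d.\ pixels uniform on
$[-\frac13,\frac13]$, let $w$ have i.i.d.\ pixels with density $f$, and let
$\omega$ be uniform on $\{0,\frac13\}$, the three being independent. Writing
$\one$ for a vector of ones, define $\rho_\pm$ by
\[
  x=y+w\pm\omega\one.
\]
Thus $\omega$ is a brightness offset shared by the whole image, and
$x\in\cC_{B,\sigma}(y)$ always.

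We check the assumptions. The loss is a polynomial, and the Laplacian kernel has
$r=1$ and $\cG=W_2^{(D+1)/2}([\Y])$. With $F(t)=\prod_{j=1}^Df(t^j)$, where the
$t^j$ are the pixels of $t$, the density of $x_p$ given $y$ is
$\pi_\pm(\cdot\,|\,y_p)$, with
\[
  \pi_\pm(t\,|\,u)=\tfrac12F(t-u)+\tfrac12F(t-u\mp\tfrac13\one).
\]
This function depends on neither $p$ nor $N$. It is smooth with bounded support
in $[\X]\times[\Y]$, so it lies in every $W_2^\mu$. Disjoint windows of $y$ are
independent and contribute nothing to $q$. Every other term of the sum is at
most $1$, so $q\le(2d-1)^2\le4D$.

The conditional mean $y\pm\frac16\one$ of $x$ is feasible, so it equals
$\xstar(y)$. The excess risk of a map $\mathbf{x}$ under $\rho_\pm$ is therefore
\[
  \frac1{|P|}\sum_p\E_y\big\|\mathbf{x}(y)_p-y_p\mp\tfrac16\one\big\|_2^2.
\]
The law of $y$ is the same for both signs. By the parallelogram law, the two
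excess risks of any map add up to at least $2\|\frac16\one\|_2^2=D/18$.

Generate the two training sets from the same copies of $(y,w,\omega)$, and use
the same subsampling and any other randomness of the estimator. With probability
$2^{-n}$ all $n$ offsets vanish. The training sets then coincide, and the
estimator returns the same map in both cases. Excess risks are nonnegative, so
the two expected excess risks add up to at least $2^{-n}D/18$.
\end{proof}

In this example the noise $y-Bx$ depends on $x$, which the hypotheses allow.
Requiring white noise independent of $x$ would not help. Take $B=0$ and
$x=w\pm\omega\one$, keep $y$ as above, and multiply the patch density by a
smooth compactly supported function of $u$ equal to $1$ on
$[-\frac13,\frac13]^D$. Then $\xstar(y)=\pm\frac16\one$, and the same argument
applies.

\end{document}
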